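# One Value Function for Almost All Opponents: Near-Optimal Continual Responses in Sequential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth-limited solving can respond to an opponent model in real time, but its value function cannot be retrained for every opponent. Methods that assume rational play beyond the depth limit can miss all of the available gain. We show that one value function, computed in advance against randomly drawn stand-in opponents, suffices whenever the model is drawn independently across public states. Our response meets any prescribed exploitability bound for every model. With high probability, its gain is within $\tilde O(D\sqrt{k\theta})$ of the best gain possible under that bound. Here $D$ is the depth of the game, $k$ bounds the information sets per public state, branching is bounded, and the look-ahead covers the states reachable with probability above $\theta$. We prove that this rate is optimal up to logarithmic factors. If the opponent moves regularly, a look-ahead of polynomial size therefore attains any point of the Pareto frontier against all but an exponentially small fraction of opponent strategies. For perfect-information stochastic games we also compute the value function in polynomial time.

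## 1 Introduction

Large imperfect-information games are played by solving a small part of the game at each move and summarizing the rest with a value function [4, 20]. The value function is expensive, but it is trained only once. The resulting strategy approximates a Nash equilibrium, so it makes no attempt to profit from a weak opponent.

Given a model of the opponent, we would like the highest gain against the model subject to a bound on exploitability [16]. Restricted Nash responses trace this Pareto frontier [9], but they require solving the whole game.

Milec, Kubíček and Lisý [18] combined the two approaches in continual depth-limited best response (CDBR) and its robust version (CDRNR). Both use the equilibrium value function, and their gain guarantee is that the responder does not lose against the model. The authors point out that a value function trained for the particular opponent would do better, and that training one is impractical. This leaves a basic question. *Can a value function fixed before the opponent is known give a response close to the optimal one?*

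For worst-case models it cannot, because a weakness can be hidden at the end of one of exponentially many lines of play. We show that it can when the model is drawn from a prior that is independent across public states. Such priors include the independent Dirichlet priors of Bayesian opponent modeling [21] and the uniform distribution over all strategies.

The idea is to use the value function of the wrong opponent. We draw stand-in opponents from the prior and pretend that a stand-in takes over beyond the look-ahead. The stand-in makes different mistakes from the model, and the responses to the two differ deep in the game. However, the current decision depends on many distant subgames, each with a small weight, and the differences average out. At the next move we look further and replace part of the stand-in by the real model.

Our contributions are: **1)** We define the continual stand-in response (CSR), prove that it is safe for every model, and bound its loss against the optimal safe response in every game. **2)** We show that a look-ahead of polynomial size suffices for almost all opponents when the opponent moves regularly. **3)** For perfect-information stochastic games, we train the value function in polynomial time. **4)** We prove a lower bound that matches our loss bound in the depth, the look-ahead and the number of information sets. We also show that neither the equilibrium value function nor the average of opponent-specific value functions can replace the stand-ins.

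The gain guarantee is an average-case one. In games with private information, we assume access to the value function, as [18] does, and we do not prove that it can be learned efficiently. All proofs are in the appendix.

## 2 Background

We consider finite two-player zero-sum games with perfect recall. Player 1 is the responder, with utility $u(z)\in[0,1]$ at a terminal history $z$. As in [12], at each non-terminal history both players choose an action and then chance moves. A player who is not on turn has a single action.

Histories are partitioned into **public states**, which form a tree of depth $D$ with at most $B\ge2$ children per state. The root contains only the empty history. Successors of a history lie in children of its public state, and the leaves contain exactly the terminal histories. Each public state is partitioned into at most $k$ (augmented) information sets of each player. We write $I$ for those of player 1 and $J$ for those of player 2. By perfect recall, every information set outside the root has a unique *parent*, which is an information set and an action of the same player.

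A **plan** $x$ in the subgame at $s$ assigns nonnegative weights with $\sum_a x(I,a)=x(I)$, and $x(I')=x(I,a)$ when $(I,a)$ is the parent of $I'$. Its weights $x(I)$ at $s$ form its **range** $r$. A strategy is a plan of the whole game with range 1.

A **model** $m$ is a behavioral strategy of player 2. We write $m(J)$ for the product of its action probabilities on the way to $J$, and $c(h)$ for the corresponding product for chance. Define

$$\mu_s(x)=\sum_{h\in s}c(h)\,x(I_h)\,m(J_h),\qquad u_s(x,m)=\sum_{z\text{ below }s}c(z)\,x(I_z)\,m(J_z)\,u(z).$$

The **mass** $\mu_s$ depends on $x$ only through its range at $s$. The masses of the children sum to the mass of the parent, and $0\le u_s\le\mu_s$. At the root we write $u(x,m)$.

The **counterfactual best-response value** is $v_J(x)=\sum_{z\in J}c(z)x(I_z)u(z)$ at a leaf. Elsewhere it is

$$v_J(x)=\min_a\sum_{J'\text{ with parent }(J,a)}v_{J'}(x).$$

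At the root it is the worst-case utility of $x$. A strategy is **$\epsilon$-safe** if this utility is at least $v^*-\epsilon$, where $v^*$ is the value of the game. The **loss** of a response $\hat x$ is

$$\max\{u(x,m): x\text{ is }\epsilon\text{-safe}\}-u(\hat x,m).$$

For $\epsilon=0$ the benchmark is the best Nash equilibrium against the model. For $\epsilon=1$ it is the best response.

A **product prior** is a distribution over models under which the behavior in different public states is independent. The distributions may differ between states, and the information sets within one state may be correlated. The **uniform prior** draws the action distribution at each information set independently and uniformly from its simplex. It is the normalized volume on all behavioral strategies.

## 3 Safe Exploitation with One Value Function

### 3.1 Commitments

We maintain safety with bounds on counterfactual values, as in subgame re-solving [3, 4]. A **summary** at $s$ is a pair $\zeta=(r,w)$ of a range and a nonnegative promise $w_J$ for each $J$ in $s$. Let $X_s(\zeta)$ be the set of plans with range $r$ and $v_J(x)\ge w_J$ for all $J$ in $s$. Let $F_s$ be the set of summaries for which $X_s(\zeta)$ is nonempty.

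The set $F_s$ is a polyhedral cone that does not depend on the model. It is determined by the equilibrium value function $V_s(r,\pi)=\max_x\sum_J\pi_Jv_J(x)$, with the maximum over plans of range $r$. Indeed, by separation, $(r,w)\in F_s$ if and only if $\langle\pi,w\rangle\le V_s(r,\pi)$ for all $\pi\ge0$.

A **commitment** $\alpha$ at a non-leaf state $s$ consists of the weights $x(I,a)$ at $s$ and the promises for all children of $s$. It determines a summary $\zeta_{s'}(\alpha)$ at every child $s'$. It is *feasible* for $\zeta=(r,w)$ if

$$\sum_a x(I,a)=r_I,\qquad \sum_{J'\text{ with parent }(J,a)}w_{J'}\ge w_J,\qquad \zeta_{s'}(\alpha)\in F_{s'}\tag{1}$$

for all $I$, all $(J,a)$ and all children $s'$. The feasible commitments form a polytope $C_s(\zeta)$ of dimension at most $n=2kB$. It is also independent of the model. Finally, define

$$U^m_s(\zeta)=\max_{x\in X_s(\zeta)}u_s(x,m),\qquad Q^m_s(\alpha)=\sum_{s'}U^m_{s'}(\zeta_{s'}(\alpha)).$$

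**Lemma 1.** *A plan belongs to $X_s(\zeta)$ if and only if it combines some $\alpha\in C_s(\zeta)$ with plans from the sets $X_{s'}(\zeta_{s'}(\alpha))$. Hence $U^m_s(\zeta)=\max_{\alpha\in C_s(\zeta)}Q^m_s(\alpha)$. The function $Q_s^m$ is concave.*

### 3.2 Continual Stand-in Response

**Look-ahead.** For a state $t$ at or below $s$, let

$$\rho(s,t)=\sup_{x:\ \mu_s(x)>0}\mu_t(x)/\mu_s(x),$$

with value 0 if there is no such plan. This is the largest probability with which player 1 can get from $s$ to $t$ against the model. It depends on the model only at strict ancestors of $t$. It cannot increase when $t$ moves down, and it cannot decrease when $s$ moves down toward $t$.

Fix $\theta\in(0,1)$. The **window** $W_s$ consists of the states $t$ with $\rho(s,t)>\theta$. It can be found by reading the model from the top. The **frontier** consists of the children of window states that lie outside the window.

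**Value function.** In advance, we draw $D$ independent **stand-ins** $m^0,\dots,m^{D-1}$ from the prior, one for each move number. Let $\hat V_d(t,\zeta,\pi)$ be the value $U_t(\zeta)$ against an opponent who arrives at $t$ with reach vector $\pi$ and then follows $m^d$. This function depends neither on the model nor on $\epsilon$.

**Definition.** CSR starts with the summary $(1,\max\{0,v^*-\epsilon\})$. Suppose it is at a state $s$ of depth $d$ with summary $\zeta$. If $\mu_s=0$, it takes an arbitrary feasible commitment. Otherwise, let the **hybrid** $\tilde m$ follow $m^d$ in the subgames rooted at the frontier and $m$ elsewhere. CSR finds $\alpha^*\in C_s(\zeta)$ with

$$Q^{\tilde m}_s(\alpha^*)\ge U^{\tilde m}_s(\zeta)-\eta\mu_s,\tag{2}$$

where $\eta\ge0$ is the accuracy of the solver. It draws a point $\omega$ uniformly from $C_s(\zeta)$ and commits to

$$\alpha_s=(1-\theta)\alpha^*+\theta\omega.$$

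It then plays $a$ in $I$ with probability $x(I,a)/r_I$ and passes the summary $\zeta_{s'}(\alpha_s)$ to the next public state. The random point keeps the commitment from overfitting the stand-in.

**Computing CSR.** By Lemma 1, finding $\alpha^*$ is a convex program on the window. Its variables are the commitments in the window, and its constraints are the linear conditions in (1) together with membership in $F_t$ at frontier states and leaves. Its objective is the sum of $\hat V_d$ over the frontier and of the exact utilities at leaves in the window. A value function with error at most $\eta\mu_t/2$ at each frontier state $t$ is enough for (2). We assume that the sets $F_t$ are exact.

### 3.3 Soundness of CSR

Applying the rule at every public state defines a full strategy $\hat x$, although only one path is computed during play.

**Theorem 1 (Safety of CSR).** *In every game, $\hat x$ is $\epsilon$-safe for every model, every choice of stand-ins and every outcome of the random points.*

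**Theorem 2 (Gain of CSR).** *Take any game, any $\epsilon\ge0$ and any product prior $P$. Let the model and the stand-ins be independent draws from $P$. For every $\beta\in(0,1)$, with probability at least $1-\beta$, the loss of CSR is at most*

$$D(2\theta+\eta)+4D\sqrt{\theta\left(n\ln\frac1\theta+\ln\frac1\beta\right)}.$$

*If the model is instead drawn from any distribution $P'$ with $\mathrm{KL}(P'\|P)\le K$, the expected loss obeys the same bound with $K$ in place of $\ln(1/\beta)$.*

The benchmark knows the entire model and may use any $\epsilon$-safe strategy. The bound does not involve the number of public states.

The second part allows correlations. For example, $P'$ may be $P$ conditioned on any event of probability $e^{-K}$. Systematic mistakes can be part of the prior. If they depend on a known style parameter, the theorem applies to each style, and the style becomes an input of the value function.

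## 4 Cost of the Response

### 4.1 Size of the Look-ahead

Suppose that $\rho(s,t)\le1/2$ whenever $t$ is $L$ levels below $s$. This holds if a public die is rolled in every $L$ steps. Since $\rho$ is submultiplicative along paths, every window then has depth less than $L\lceil\log_2(1/\theta)\rceil$. For every product prior, the loss thus decays exponentially with the depth limit.

Chance moves are not necessary, because a typical opponent randomizes enough. We say that the opponent **moves regularly** if, in any $L$ consecutive steps of any play, it has more than one action at least once.

**Theorem 3 (Size of the look-ahead).** *Suppose the opponent moves regularly, and let $p=4B^L$. Under the uniform prior, with probability at least $1-\beta$, all windows in the game satisfy*

$$|W_s|\le 2kLB^{L+1}\,(k/\theta)^p\,\bigl(1+\ln(2B^D/\beta)\bigr).$$

**Corollary 1.** *Fix $B$ and $L$, suppose the opponent moves regularly, and let $\eta=0$. For any $\epsilon\ge0$ and $\delta,\beta\in(0,1/2)$, there is a choice of $\theta$ for which the following holds with probability at least $1-\beta$ over the stand-ins and random points. Against all but a $\beta$ fraction of all opponent strategies, CSR has loss at most $\delta$ and its windows have size polynomial in $k$, $D$, $1/\delta$ and $\ln(1/\beta)$.*

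In particular, the stand-ins can be drawn once and kept for all future opponents.

### 4.2 Training the Value Function

A stand-in is as large as the game, but we need only its values. The proof of Theorem 2 uses only that the stand-ins on one frontier follow the prior and are independent of each other, of the model, and of those used at earlier moves. When many subgames are copies of each other, a small library of values can therefore serve all of them. For perfect information, we can build this library by depth-limited solving.

**Theorem 4 (Training).** *Fix $B$ and $L$. Consider a turn-based perfect-information game with chance moves, given as an acyclic graph with $N$ vertices, in which the opponent moves regularly. Let the model be drawn from the uniform prior on history-dependent strategies. Without any value-function oracle, CSR can be run so that it is $\epsilon$-safe for every model and has loss at most $\delta$ with probability at least $1-\beta$. The precomputation and each move take a number of arithmetic operations polynomial in $N$, $1/\delta$ and $\ln(1/\beta)$.*

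The model here can have exponentially many parameters, and the precomputation sees none of them.

## 5 Limits of Depth-limited Responses

### 5.1 Optimality of the Rate

A response is **$\theta$-limited** if its behavior at $s$ depends on the model only through the windows of $s$ and its ancestors. It may know the game and the prior, and it may use unlimited computation. CSR is $\theta$-limited.

**Theorem 5 (Lower bound).** *Let $\kappa$ be a power of two, and let $q\ge4$ and $H\ge1$ be integers. There are a product prior and a game with $B=2$, $k=\kappa+1$ and $D=HT$, where $T=O(\log(\kappa qH))$, with the following property. Take any deterministic response that is $0$-safe for every model and that*

*(a) is $\theta$-limited with $\theta=1/(\kappa q)$, or*

*(b) reads the model in at most $q/T$ adaptively chosen public states per move.*

*Its expected loss is $\Omega(\min\{1,H/\sqrt{q\ln q}\})$.*

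Here a deterministic response may still output mixed actions. Part (a) extends to randomized responses by averaging their plans. Part (b) extends to those that are safe for every random seed.

Part (a) gives a loss of $\tilde\Omega(\min\{1,D\sqrt{k\theta}\})$, which matches Theorem 2. No value function and no gadget can improve the rate by more than logarithmic factors. In these games the windows have $O(1/\theta)$ states. So for $\kappa=1$, part (b) shows that reading a different part of the model does not improve the rate either.

### 5.2 Other Value Functions and Other Priors

Squared-error regression on many random opponents would learn the average $\mathbb E\hat V_d$. This function is not sufficient, because it hides the variation that the responder will later be able to see and use.

**Observation 1.** *For every $\theta$, there are a game of depth $O(1+\log(1/\theta))$ and a product prior with the following property for $\epsilon=1$. Solving each window with either the equilibrium value function or the averaged value function has expected loss above $1/3$.*

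Some assumption on the prior is also necessary. The next example is the standard hidden-path construction (compare [11]).

**Observation 2.** *There are a game of depth $2H+2$ with a coin toss in every three steps and a correlated prior with the following property for $\epsilon=1$. Every response that reads at most $2^{H-1}$ public states per move has expected loss at least $1/4$.*

## 6 Related Work

CDBR and CDRNR [18] are the closest work and the source of our question. They use the model inside the look-ahead and rational play beyond it. We keep their requirement of a single precomputed value function, but we change the function and compare with the optimal safe response. Safe exploitation search [14] and its successor [8] use the model through its reach probabilities at the root of the subgame.

Adapting beyond the depth limit [19] uses the model beyond the look-ahead, through rollouts against a portfolio of strategies. It is proved to recover the restricted Nash response when the portfolios contain all pure undominated strategies, which can be exponentially many. Li and Huang [13] certify responses by a best response in the full tree. To our knowledge, no earlier depth-limited method with an opponent-independent value function has a near-optimality guarantee.

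Sparse sampling [11] handles arbitrary single-agent problems at a cost exponential in the horizon. On-the-fly gradient methods for convex multistage programs [5, 23] avoid this dependence at a cost exponential in a power of the inverse accuracy. Our bounds are polynomial in both, under a distributional assumption.

Planning against a sampled future is the idea of hindsight optimization [6] and posterior sampling. Our sum of one-step losses against a fully informed benchmark is the compensated coupling of Vera and Banerjee [22]. Local algorithms for problems with independent random data go back to Karp and Pearl [10], and Gamarnik, Goldberg and Weber [7] analyze them by correlation decay.

We use Marton's concentration inequality [2, 15] and the shrunken-copy volume argument of Blum and Kalai [1]. The library in Theorem 4 resembles population dynamics [17].

## 7 Conclusion

Against opponents drawn independently across public states, a value function needs to know only the distribution of the opponent. Continual solving with stand-ins is safe for every model and approaches the Pareto frontier at the optimal rate. The main remaining question is whether the value function can also be trained efficiently in games with private information.

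## Appendix A: Pseudocode

**Input:** model $m$, value function $\hat V$, safety level $\epsilon$, threshold $\theta$.

1. Set $s$ to the root and $\zeta=(1,\max\{0,v^*-\epsilon\})$.
2. If $\mu_s=0$, take any $\alpha_s\in C_s(\zeta)$ and go to step 5.
3. Read $m$ in $W_s$. Solve the window with $\hat V_d$ at the frontier, where $d$ is the depth of $s$. Let $\alpha^*$ be the commitment at $s$.
4. Draw $\omega$ uniformly from $C_s(\zeta)$ and set $\alpha_s=(1-\theta)\alpha^*+\theta\omega$.
5. Act according to $\alpha_s$ and observe the next public state $s'$.
6. Set $\zeta=\zeta_{s'}(\alpha_s)$ and $s=s'$. Return to step 2 unless $s$ is a leaf.

Uniform distributions on polytopes are taken within their affine hulls. Ties are broken measurably.

## Appendix B: Proofs

### B.1 Lemma 1 and Theorem 1

Given $x\in X_s(\zeta)$, take its weights at $s$ and the promises $w_{J'}=v_{J'}(x)$. These satisfy (1) by the recursion for $v_J$. Conversely, combine a feasible commitment with plans from the sets $X_{s'}(\zeta_{s'}(\alpha))$. Then

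$$v_J(x)=\min_a\sum_{J'}v_{J'}(x)\ge\min_a\sum_{J'}w_{J'}\ge w_J.$$

Utility is additive over children, which gives the formula for $U_s^m$. The set $\{(\zeta,x):x\in X_s(\zeta)\}$ is convex and $u_s$ is linear in $x$, so $U_s^m$ is concave. The maps $\zeta_{s'}$ are linear, so $Q_s^m$ is concave. This proves Lemma 1.

For Theorem 1, the initial summary is in $F_{\rm root}$, as witnessed by an equilibrium strategy. If $\zeta\in F_s$, then $C_s(\zeta)$ is nonempty and convex. It therefore contains $\alpha_s$, and the summaries of all children are again feasible. Let $\zeta_s$ be the summary at $s$. By Lemma 1 and induction from the leaves, $\hat x$ restricted to $s$ lies in $X_s(\zeta_s)$. At the root, this is $\epsilon$-safety. ∎

### B.2 Theorem 2

We use the following form of Marton's inequality.

**Lemma 2** ([2, Theorem 8.6]). *Let $\xi=(\xi_i)$ have finitely many independent coordinates. Suppose measurable functions $f$ and $a_i\ge0$ satisfy*

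$$f(\xi)-f(\xi')\le\sum_i a_i(\xi)\mathbf 1[\xi_i\ne\xi_i'],\qquad\sum_i a_i(\xi)^2\le\theta$$

*for all $\xi,\xi'$. Then $\mathbb E e^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2\theta/2}$ for all real $\lambda$.*

**Lemma 3.** *Condition on the frontier of $s$ and on the model outside the frontier subgames. Let $X$ be a fixed nonempty compact set of plans at $s$ with a common range and $\mu_s>0$. Then $f(m)=\max_{x\in X}u_s(x,m)/\mu_s$ satisfies $\mathbb E e^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2\theta/2}$ for all real $\lambda$.*

*Proof.* Whether the frontier equals a given set depends only on the model outside the subgames rooted in that set. After conditioning, the restrictions $\xi_t$ of the model to the frontier subgames are therefore independent and follow the prior.

Let $x$ attain the maximum for $m$, and set $a_t(m)=\mu_t(x)/\mu_s$. For fixed $x$, the mass $\mu_t(x)$ does not depend on any of the coordinates. Changing $\xi_t$ changes only the term $u_t(x,m)\in[0,\mu_t(x)]$. Evaluating $x$ against another model $m'$ thus gives

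$$f(m)-f(m')\le\sum_t a_t(m)\mathbf 1[\xi_t\ne\xi'_t].$$

We have $a_t\le\rho(s,t)\le\theta$ and $\sum_ta_t\le1$, so $\sum_ta_t^2\le\theta$. Lemma 2 applies. ∎

**Independence.** Fix a non-leaf state $s$ of depth $d$. Let $\mathcal G_s$ consist of its frontier, the model outside the frontier subgames, the stand-ins $m^0,\dots,m^{d-1}$, and the random points of the strict ancestors of $s$.

For an ancestor $s^-$ and a frontier state $t$, we have $\rho(s^-,t)\le\rho(s,t)\le\theta$. So no earlier window enters a frontier subgame. It follows that $\zeta_s$, $\mu_s$ and $C=C_s(\zeta_s)$ are determined by $\mathcal G_s$. Given $\mathcal G_s$, the model $m$ and the hybrid $\tilde m$ are independent and identically distributed.

**One move.** Condition on $\mathcal G_s$ and suppose $\mu_s>0$. Put

$$f=Q_s^m/\mu_s,\qquad \tilde f=Q_s^{\tilde m}/\mu_s,\qquad g=f-\tilde f.$$

Both $f$ and $\tilde f$ are concave on $C$, with values in $[0,1]$. For fixed $\alpha$, each is a maximum over the same model-independent set of plans. They are independent and have the same mean, so Lemma 3 gives

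$$\mathbb E e^{\lambda g(\alpha)}\le e^{\lambda^2\theta}\qquad\text{for all }\alpha\in C,\ \lambda\in\mathbb R.\tag{3}$$

Let $\alpha^\circ$ maximize $f$, and set $\alpha'=(1-\theta)\alpha^\circ+\theta\omega$. By concavity and (2),

$$f(\alpha')\ge f(\alpha^\circ)-\theta,\qquad \tilde f(\alpha_s)\ge\tilde f(\alpha^*)-\theta\ge\tilde f(\alpha')-\theta-\eta.$$

The one-move loss $\Delta_s=f(\alpha^\circ)-f(\alpha_s)$ therefore satisfies

$$Y_s:=\Delta_s-2\theta-\eta\le g(\alpha')-g(\alpha_s).$$

Let $\nu$ be the uniform distribution on $C$. Given everything except $\omega$, each of $\alpha'$ and $\alpha_s$ is uniform on a copy of $C$ that is scaled by $\theta$ and contained in $C$. Its density with respect to $\nu$ is at most $\theta^{-n}$. By (3),

$$\mathbb E e^{\lambda g(\alpha')}\le\theta^{-n}\int\mathbb E e^{\lambda g(\alpha)}\,d\nu(\alpha)\le\theta^{-n}e^{\lambda^2\theta}.$$

The same bound holds for $\mathbb Ee^{-\lambda g(\alpha_s)}$. By Cauchy–Schwarz, for $\lambda>0$,

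$$\mathbb E\bigl[e^{\lambda Y_s/2}\mid\mathcal G_s\bigr]\le\theta^{-n}e^{\lambda^2\theta}.\tag{4}$$

**All moves.** At a leaf, $U_s^m(\zeta_s)$ is the utility actually received there. Telescoping over the public tree gives

$$\text{loss}=\sum_{s\text{ non-leaf}}\bigl(U_s^m(\zeta_s)-Q_s^m(\alpha_s)\bigr)=\sum_s\mu_s\Delta_s,$$

where states of zero mass contribute nothing. The masses at each depth sum to at most 1, so the weights $\mu_s/D$ sum to at most 1. Let $Z=(\text{loss}-D(2\theta+\eta))/(2D)$. By convexity of the exponential,

$$e^{\lambda Z}\le\Bigl(1-\sum_s\frac{\mu_s}D\Bigr)+\sum_s\frac{\mu_s}D\,e^{\lambda Y_s/2}.$$

Each $\mu_s$ is determined by $\mathcal G_s$, and the right side of (4) is at least 1. Hence

$$\mathbb E e^{\lambda Z}\le\theta^{-n}e^{\lambda^2\theta}.\tag{5}$$

Put $\Lambda=n\ln(1/\theta)+\ln(1/\beta)$ and $\lambda=\sqrt{\Lambda/\theta}$. Markov's inequality gives $\Pr[Z>2\sqrt{\theta\Lambda}]\le\beta$, which is the first claim.

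For the second claim, the variational formula for relative entropy gives $\lambda\,\mathbb E_{P'}Z\le K+\ln\mathbb E_Pe^{\lambda Z}$. Apply (5) and choose $\lambda$ in the same way, with $K$ in place of $\ln(1/\beta)$. ∎

### B.3 Theorem 3 and Corollary 1

The opponent's information sets form a tree. For $J'$ at or below $J$, let $m(J\to J')$ be the product of the model's action probabilities between them. Define

$$R(J)=\sum_{J'\text{ at or below }J}m(J\to J')^p,\qquad R_s=\sum_{J\text{ in }s}R(J).$$

Let $J'$ be in $t$, and let $J$ be its ancestor in $s$. The mass of $J'$ is $m(J\to J')$ times the mass it would have if the opponent played toward $J'$ from $s$ onward. The latter is at most $\mu_s$. Hence $\rho(s,t)\le\sum_{J'\text{ in }t}m(J\to J')$. Every state in $W_s$ thus contains some $J'$ with $m(J\to J')>\theta/k$, and

$$|W_s|\le(k/\theta)^pR_s.\tag{6}$$

Call an information set *active* if it has more than one action. At an active set, $m(a\mid J)$ is stochastically dominated by a uniform variable on $[0,1]$. So $\mathbb E\,m(a\mid J)^p\le1/(p+1)$. Put $\gamma_J=2/(p+1)$ for active $J$ and $\gamma_J=1$ otherwise, and define

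$$\Phi(J)=1+\gamma_J\sum_{J'\text{ child of }J}\Phi(J').$$

At most $kB^j$ information sets lie $j$ levels below $s$. The path to each passes at least $\lfloor j/L\rfloor$ active sets. Therefore

$$\sum_{J\text{ in }s}\Phi(J)\le\sum_{j\ge0}kB^j(2B^L)^{-\lfloor j/L\rfloor}\le2kLB^L=:\Phi_0.$$

Let $\lambda_0=1/(B\Phi_0)$. We show by induction from the leaves that $\mathbb Ee^{\lambda R(J)}\le e^{\lambda\Phi(J)}$ for $0\le\lambda\le\lambda_0$. The variables $R(J')$ of the children are independent of each other and of $m(\cdot\mid J)$. The induction hypothesis gives

$$\mathbb Ee^{\lambda R(J)}\le e^\lambda\,\mathbb E\exp\Bigl(\lambda\sum_{J'}m(J\to J')^p\,\Phi(J')\Bigr).$$

If $J$ is not active, the right side equals $e^{\lambda\Phi(J)}$. If $J$ is active, the exponent is at most $\lambda B\Phi_0\le1$. Since $e^y\le1+2y$ on $[0,1]$, the right side is at most

$$e^\lambda\Bigl(1+\lambda\gamma_J\sum_{J'}\Phi(J')\Bigr)\le e^{\lambda\Phi(J)}.$$

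By independence across the sets $J$ in $s$, we get $\mathbb Ee^{\lambda_0R_s}\le e$. Hence

$$\Pr[R_s>y]\le e^{1-\lambda_0y}.\tag{7}$$

A union bound over at most $2B^D$ public states, together with (6), proves Theorem 3.

For Corollary 1, take

$$1/\theta=c\,(D/\delta)^2\bigl(n\ln(nD/\delta)+\ln(1/\beta)\bigr)$$

with a large constant $c$. Apply Theorems 2 and 3, each with failure probability $\beta^2/2$. By Markov's inequality, the fraction of failing models exceeds $\beta$ with probability at most $\beta$. ∎

### B.4 Theorem 4

Here $k=1$ and $D\le N$. Let $v_s$ be the minimax value at $s$, computed by backward induction on the graph. These values determine the sets $F_s$.

By homogeneity, $U_s^m$ is determined by one function $\varphi_s^m:[0,v_s]\to[0,1]$. Its value at $w$ is the best conditional utility against $m$ among plans that guarantee conditional utility $w$. It is concave, nonincreasing and piecewise linear. By Lemma 1, it is obtained from the functions of the children as follows.

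- At a move of player 1, take their upper concave envelope.
- At a move of player 2, take $\sum_am(a\mid s)\varphi_{sa}(w)$ on $[0,v_s]$.
- At a chance move with probabilities $c_a$, take $\max\{\sum_ac_a\varphi_{sa}(w_a):\sum_ac_aw_a\ge w\}$.

These operations are nonexpansive in the supremum norm. Each adds at most a constant number of breakpoints to the total of its inputs. A window can therefore be solved in time polynomial in its size and the sizes of its frontier functions. The polytopes $C_s(\zeta)$ have constant dimension and can be sampled by triangulation.

**The library.** Let $M$ be a bound on window size, chosen below. We build $D$ independent libraries, one for each move number. Each has $BM$ entries for each vertex, and we process vertices from the terminal ones backward. Terminal entries are exact. To build any other entry $e$:

1. Draw a fresh window rooted at its vertex from the prior.
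2. Attach distinct existing entries to its frontier states, each belonging to the appropriate vertex.
3. Solve the window to obtain a function of $w$.
4. Interpolate this function at its endpoints and at one point for each multiple of $\theta$ that it attains. Store the result as $\hat\varphi_e$.

The last step keeps $O(1/\theta)$ breakpoints and adds error at most $\theta$.

At move $d$, CSR attaches distinct entries of library $d$ to its frontier. If a window in the precomputation or in play exceeds $M$ states, CSR uses arbitrary feasible commitments, which preserves safety. By (6) and (7), some $M$ polynomial in $N$, $1/\theta$ and $\ln(1/\beta)$ makes the probability of any such overflow at most $\beta/3$.

**Accuracy.** For the analysis, complete the window of each entry $e$ with fresh independent behavior from the prior. This gives a strategy $m_e$ in its subgame. The strategies $m_e$ follow the prior and are mutually independent.

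Let $m'_e$ use the window of $e$ and then the strategies $m_{e'}$ of the attached entries. Given that window, $m_e$ and $m'_e$ have the same law. Their functions thus have the same conditional mean $\bar\varphi$, which is continuous and nonincreasing.

Choose at most $1/\theta+2$ points, including both endpoints, between which $\bar\varphi$ drops by at most $\theta$. By Lemma 3, each of the two functions deviates from $\bar\varphi$ by more than $z$ at a given point with probability at most $2e^{-z^2/(2\theta)}$. If there is no such deviation, monotonicity gives

$$\|\varphi^{m_e}-\varphi^{m'_e}\|_\infty\le2z+2\theta.$$

For some $z=O\bigl(\sqrt{\theta\ln(N/(\theta\beta))}\bigr)$, this holds for all entries except with probability $\beta/3$. Nonexpansiveness then gives

$$\|\hat\varphi_e-\varphi^{m_e}\|_\infty\le\max_{e'\text{ attached to }e}\|\hat\varphi_{e'}-\varphi^{m_{e'}}\|_\infty+2z+3\theta.$$

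By induction, every entry has error at most $D(2z+3\theta)$.

**Loss.** The strategies $m_e$ have the independence required in B.2, and (2) holds for them with $\eta=2D(2z+3\theta)$. For the analysis, replace the decision by an exact one with true stand-ins whenever the current library fails or the current window overflows. The modified response satisfies Theorem 2, and it equals the actual response except with probability $2\beta/3$.

Apply Theorem 2 with failure probability $\beta/3$. The loss is $O\bigl(D^2\sqrt{\theta\ln(N/(\theta\beta))}\bigr)$, which is at most $\delta$ for an inverse-polynomial $\theta$. ∎

### B.5 Theorem 5

Set $\tau=1/(4\sqrt{q\ln q})$ and $\delta_0=\tau/(2e^4)$. Let $G$ be the least power of two that is at least $(qH/\delta_0)^2$. Put $\ell=\log_2(\kappa G)$ and $T=\ell+4$.

**The game.** There are $H$ stages, each of the following form.

1. The opponent secretly either *waits* or *attacks* one of $\kappa$ groups.
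2. Chance tosses $\ell$ public fair coins, giving an outcome $b$. The last $\log_2\kappa$ coins name its group, so each group has $G$ outcomes.
3. Player 1 publicly *pays* or *refuses*.
4. It is announced whether the opponent attacked. An attack ends the game. The utility is $1/2$ if $b$ is outside the attacked group. Otherwise it is 0 after paying and 1 after refusing.
5. An opponent who waited publicly *quits*, giving utility $1/2$, or *continues*. Continuing after the last stage gives utility 1.

The value is $1/2$, since the opponent can wait and quit, and player 1 can always refuse.

A strategy is $0$-safe if and only if the following condition holds.

> (∗) At every stage start that the strategy can reach, its average probability of paying within each group is at most $1/2$.

Sufficiency follows by backward induction. For necessity, suppose (∗) fails at a stage start $s$ for some group. The opponent continues along the path to $s$, quits everywhere off that path, and attacks that group at $s$. This gives utility below $1/2$.

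**The prior.** The model always waits, and it always continues after a payment. Each public state in step 5 that follows a refusal has an independent fair bit $\xi_b$, and the model quits there exactly when $\xi_b=1$. The utility against the model is $1/2$ plus half the probability of surviving all stages.

**The benchmark.** In each stage and group, pay at outcomes with $\xi_b=1$, up to $G/2$ of them, and refuse elsewhere. This satisfies (∗). For $A\sim\mathrm{Bin}(G,1/2)$, the expected probability of ending a given stage with a quit is

$$\mathbb E(A-G/2)_+/G\le1/(4\sqrt G).$$

The expected survival probability is thus at least $1-H/(4\sqrt G)$.

**What a response reads.** In both cases of the theorem, the response reads at most $qH$ bits of a stage before that stage starts. During the stage, it reads at most $q$ of that stage's bits from any one group.

In case (b), this follows from the query limit. In case (a), no bit of a stage is visible before it starts, since $2^{-\ell}\le\theta$. With $i$ coins left, its bits are visible only if $2^i<\kappa q$. The visible bits then belong to outcomes that share the coins tossed so far. These sets are nested, and each contains at most $q$ outcomes from one group.

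**One stage.** Condition on reaching a stage start and on everything read or played so far. Also condition on the event that this stage's outcome lies in a given group. Let $E$ be the event that player 1 refuses and $\xi_b=1$.

Let $P$ be the conditional law. Let $P'$ be the same law, except that each unread bit of this group in this stage equals 1 with probability $1/2+\tau$.

Every model consistent with the conditioning leads the response to this stage with positive probability. So (∗) holds for all of them, and $P'(\text{pay})\le1/2$. Also,

$$P'(\xi_b=1)\ge\tfrac12+\tau-qH/G\ge\tfrac12+\tau/2.$$

Hence $P'(E)\ge\tau/2$.

The event $E$ is determined by at most $q+1$ adaptively read biased bits, including $\xi_b$, and by randomness that has the same law under $P$ and $P'$. For $p\ge1$, the likelihood ratio $\mathcal L$ of these observations satisfies

$$\mathbb E_P\mathcal L^p\le\Bigl(\frac{(1+2\tau)^p+(1-2\tau)^p}2\Bigr)^{q+1}\le e^{2\tau^2p^2(q+1)}.$$

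Take $p=\ln(2/\tau)$. Then $2\le p\le2.5\ln q$, so $2\tau^2p(q+1)\le1$ and $\|\mathcal L\|_p\le e$. Hölder's inequality gives

$$e^{-p}=\tau/2\le P'(E)\le e\,P(E)^{1-1/p}.$$

Therefore $P(E)\ge e^{-p(p+1)/(p-1)}\ge e^{-p-4}=\delta_0$.

**All stages.** The response survives with expected probability at most $(1-\delta_0)^H$. Since $\sqrt G\ge\max\{H,1/\delta_0\}$, its expected loss is at least

$$\frac12\Bigl(1-e^{-\delta_0H}-\frac H{4\sqrt G}\Bigr)\ge\frac18\min\{1,\delta_0H\}.\qquad∎$$

## Appendix C: Counterexample Games

**Observation 1.** Choose $j\ge1$ with $2^{-j}\le\theta<2^{1-j}$. Player 1 either stops with utility $0.6$ or enters. After entering, chance tosses $j-1$ coins, player 1 picks one of 16 doors by four binary moves, and chance tosses one more coin. The opponent then chooses utility 0 or 1. Under the prior, these choices are independent fair bits.

The opponent's states form the frontier of the root window. Their equilibrium value is 0 and their averaged value is $1/2$, so both methods stop. A fully informed player enters and picks a door with utility 1 after both coin outcomes whenever one exists. Its expected utility is at least $1-(3/4)^{16}>0.98$. ∎

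**Observation 2.** Player 1 makes $H+1$ binary choices, and each except the first is followed by a coin toss. The opponent then chooses utility 0 or 1. The model gives 1 exactly when the choices spell a uniformly random secret word. The best response earns 1.

Each query tests one word. Queries made before the first move therefore find the secret with probability at most $2^{H-1}/2^{H+1}=1/4$. The first choice is then correct with probability at most $3/4$, and a wrong first choice earns 0. ∎
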